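\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\FD}{\textsc{Fair $k$-Division Under Conflicts}}
\newcommand{\fw}{\mathrm{fw}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}

\title{The Complexity of Fair Allocation under Conflicts\\ on Graph Classes Closed under Duplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \FD{}, $n$ indivisible items form the vertices of a conflict graph, each of $k$ agents receives an independent set, and the smallest profit of an agent is to be maximized.
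So far the complexity of this problem has been determined for one graph class at a time.
We give a classification for all classes closed under duplication, that is, classes in which every vertex can be given a twin, adjacent or not.
It rests on a new parameter, the \emph{$k$-fork-width} $\fw_k$, which measures how well $k$ induced matchings can connect an induced packing of three-vertex paths.

Let $Q$ be the largest total profit of an agent, allow randomized algorithms, and assume the non-uniform Exponential Time Hypothesis.
On every such class, the problem is solvable in time $(Q+2)^{(k+\log n)^{\OO(1)}}$ if and only if $\fw_k\le (k+\log n)^{\OO(1)}$.
Moreover, the infimum of all $\alpha$ such that it is solvable in time $2^{\OO(n^\alpha)}(Q+2)^{\OO(1)}$ for every fixed $k$ equals the infimum of all $\alpha$ such that $\fw_k=\OO(n^\alpha)$ for every fixed $k$.
The algorithms combine dynamic programming with exact matching and need neither the hypothesis nor the closure property.
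We also prove that the problem is strongly \NP-hard on chordal bipartite graphs for every $k\ge 2$, which answers a question of Chiarelli et al.
\end{abstract}

\noindent\textbf{Keywords:} fair division; conflict graph; partial coloring; complexity classification; fork-width; chordal bipartite graphs.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 68Q25, 68Q17, 05C85, 90C27, 90C39, 91B32.

\section{Introduction}

Many allocation problems come with pairs of objects that must be kept apart, and these pairs are usually recorded as the edges of a \emph{conflict graph}.
Feasible solutions are then built from independent sets, so the problems are hard in general.
Much of the literature therefore asks which structure of the conflict graph makes them easier (see, e.g.,~\cite{PS} for the knapsack problem).

We consider this question for the max-min allocation of indivisible items, also called the \emph{Santa Claus} problem~\cite{BS}.
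Its version with conflicts was introduced by Chiarelli et al.~\cite{first}, with the aim of characterizing its complexity in terms of the conflict graph.
They proved strong \NP-hardness for bipartite graphs and their line graphs, already for two agents.
For any fixed number of agents they gave pseudo-polynomial algorithms for chordal, cocomparability and biconvex bipartite graphs and for graphs of bounded treewidth.
A second paper~\cite{second} added convex bipartite graphs and graphs of bounded clique-width or bounded tree-independence number.
It asked for further width parameters that lead to such algorithms, and for the complexity on chordal bipartite graphs.

In the present paper we look for the point at which this search for more general parameters has to stop.
We define a family of parameters, give an algorithm that is fast when they are small, and prove a nearly matching conditional lower bound when they are large and items may be duplicated.

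\subsection{Problem statement and results}

A \emph{partial $k$-coloring} of a graph $G=(V,E)$ consists of $k$ disjoint independent sets $X_1,\dots,X_k$.
Given profit functions $p_1,\dots,p_k\colon V\to\mathbb{Z}_+$, its \emph{profit profile} is $(p_1(X_1),\dots,p_k(X_k))$ and its \emph{satisfaction level} is the smallest entry of this vector.

\medskip
\noindent\FD\\[0.5ex]
\begin{tabular}{ll}
\textbf{Input:} & A conflict graph $G$ and profit functions $p_1,\dots,p_k$.\\
\textbf{Task:} & Find a partial $k$-coloring whose satisfaction level is largest.
\end{tabular}

\medskip\noindent
The decision version asks whether a given level can be reached.
We write $n=|V|$ and $Q=\max_j p_j(V)$, and we assume $n\ge2$.

A \emph{fork} is an induced path on three vertices, and its middle vertex is its \emph{center}.
Two vertex sets \emph{touch} if they intersect or are joined by an edge.
A \emph{fork packing} is a set of pairwise non-touching forks, just as an \emph{induced matching} is a set of pairwise non-touching edges.
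A \emph{$k$-wiring} of $G$ is a spanning subgraph whose edge set is the union of at most $k$ induced matchings of $G$.
For a graph $F$ and $T\subseteq V(F)$, let $\sep(F,T)$ be the smallest size of a set $S\subseteq V(F)$ such that every component of $F-S$ contains at most $|T|/2$ vertices of $T$.

\begin{definition}
The \emph{$k$-fork-width} $\fw_k(G)$ is the maximum of $\sep(F,T)$, where $F$ is a $k$-wiring of $G$ and $T$ is the set of centers of a fork packing of $G$.
\end{definition}

Informally, one agent can pass a signal along every edge of an induced matching, and a fork splits a signal in two.
Without forks, the problem is a matching problem.

\begin{definition}
A graph class $\GG$ is \emph{closed under duplication} if for every $G\in\GG$ and $v\in V(G)$, at least one of the two graphs obtained by adding a vertex with neighborhood $N(v)$ or $N[v]$ belongs to $\GG$.
\end{definition}

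In other words, every item may come in several copies, and the class decides whether the copies conflict with each other.
Examples are the classes of bipartite, convex bipartite, chordal bipartite, interval, chordal, cocomparability, claw-free and perfect graphs, and the graphs of clique-width or tree-independence number at most $\ell$, for any $\ell\ge2$.

Our main result, Theorem~\ref{thm:class}, concerns randomized algorithms on an arbitrary class $\GG$ closed under duplication.
Under the non-uniform Exponential Time Hypothesis (see Section~\ref{sec:def}) it states the following.
\begin{itemize}
\item Let $\alpha(\GG)$ be the infimum of all $\alpha>0$ such that $\fw_k(G)=\OO(n^\alpha)$ on $\GG$ for every fixed $k$.
Then $\alpha(\GG)$ is also the infimum of all $\alpha>0$ such that the problem is solvable on $\GG$ in time $2^{\OO(n^\alpha)}(Q+2)^{\OO(1)}$ for every fixed $k$.
\item With $k$ as part of the input, the problem is solvable on $\GG$ in time $(Q+2)^{(k+\log n)^{\OO(1)}}$ if and only if $\fw_k(G)\le(k+\log n)^{\OO(1)}$ on $\GG$.
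\end{itemize}
The algorithm (Section~\ref{sec:alg}) works on all graphs.
It needs an upper bound on the fork-width, but no decomposition.
The lower bound is proved in Section~\ref{sec:hard}.
In Section~\ref{sec:cb} we settle the question on chordal bipartite graphs by proving strong \NP-hardness for every $k\ge2$.

The classification treats all numbers of agents together, and it does not distinguish polynomial from quasi-polynomial dependence on $n$.
On the classes of~\cite{first,second}, the algorithms given there remain faster than ours.

\medskip
Let us relate fork-width to known parameters.
The \emph{sim-width}~\cite{KKST} of $G$ is the least $s$ for which there is a subcubic tree with leaf set $V$ such that, for each bipartition of $V$ defined by a tree edge, no induced matching of $G$ has more than $s$ edges crossing it.
All the tractable classes listed above have bounded sim-width~\cite{BV,BKR,KKST}.
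For one agent, a quasi-polynomial algorithm for bounded sim-width is due to Bergougnoux, Korhonen and Razgon~\cite{BKR}.
Splitting the tree at a centroid of $T$ and deleting one end of each crossing edge gives $\sep(F,T)\le 2ks+1$ for every $k$-wiring $F$ and every set $T$.
Hence $\fw_k(G)\le 2ks+1$.

There is no converse.
Take a cubic bipartite expander $F$ and color each side with seven colors so that vertices with a common neighbor get different colors.
Obtain $G$ by joining all differently colored vertices on the same side.
Two color classes on opposite sides induce a graph of maximum degree at most one.
Thus $F$ is a $49$-wiring, and $G$ has sim-width $\Omega(n)$.
For the same reason every fork uses two colors on some side and so touches every vertex of that side.
Hence $\fw_k(G)\le2$ for all $k$.

\medskip
Our proofs build on several earlier ideas.
The lower bound follows Marx's method of embedding hard instances along a concurrent flow~\cite{Marx}.
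The algorithm uses an alternative between cuts and flows in the tradition of~\cite{LR,LLR,FHL}.
Sampling paths from a flow to obtain an induced substructure appears in work of Korhonen and Lokshtanov~\cite{KL} and of Bonnet and Chang~\cite{BC}.
Closest to our Lemmas~\ref{lem:eq} and~\ref{lem:sep} is the work of Chudnovsky, E~S and Lokshtanov~\cite{CEL}.
Extending Korchemna et al.~\cite{Kor}, they find either a separator covered by few sets of small independence number or an induced subgraph with small cliques and large treewidth.
Our separators depend on the unknown solution and may contain large independent sets.
The reduction to bipartite matching when each color is confined to a disjoint union of cliques is used by Galby et al.~\cite{GLMN}.
Packings of forks also underlie a different width parameter of Nikabadi and Rz\k{a}\.zewski~\cite{NR}.

\subsection{Definitions and notation}\label{sec:def}

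Graphs are finite and simple, $\log$ has base $2$, and $[k]=\{1,\dots,k\}$.
For a function $g$ on vertices, $g(X)=\sum_{v\in X}g(v)$.
We write $N[X]$ for the closed neighborhood of $X$, and $N_t(X)$ for the set of vertices with at least $t$ neighbors in $X$.
A graph is \emph{subcubic} if its degrees are at most $3$, and \emph{$d$-degenerate} if each of its subgraphs has a vertex of degree at most $d$.
Randomized algorithms must succeed with probability at least $2/3$.

We use the \emph{non-uniform Exponential Time Hypothesis} (ETH) in the following form: there is $\gamma>0$ such that, for all sufficiently large $h$, every Boolean circuit deciding \textsc{Independent Set} on subcubic graphs with $h$ vertices has size at least $2^{\gamma h}$.
This follows from the same statement for \textsc{3-SAT} with $h$ variables, by the sparsification lemma~\cite{IPZ} and the standard linear reductions.

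In reductions we may give each agent $j$ its own integer target $q_j\ge1$.
Indeed, put $M=\max_j q_j^2$ and multiply $p_j$ by $\lceil M/q_j\rceil$.
Since $(q_j-1)\lceil M/q_j\rceil<M\le q_j\lceil M/q_j\rceil$, all targets are met exactly when the new satisfaction level is at least $M$.

\section{Routings and cuts}\label{sec:route}

This section collects the tools shared by the algorithm and the lower bound.
All host graphs in it have at most $N$ vertices, where $N\ge2$.

A \emph{terminal} is a fork or a single vertex, which is then its own center.
Let $\TT$ be a nonempty set of terminals.
A \emph{route} is a triple $R=(A,B,P)$, where $A,B\in\TT$ and $P$ is a path between their centers.
Its vertex set is $V(R)=A\cup B\cup V(P)$.
A \emph{routing} of $\TT$ is a probability distribution on routes under which $(A,B)$ is uniform on $\TT^2$.
Its \emph{congestion} is $\max_u\Pr[u\in V(R)]$, which is at least $1/|\TT|$.

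Fix a routing of congestion at most $\lambda$ and a subcubic graph $J$ with $h\le1/(2\lambda)$ vertices, so that $h\le|\TT|/2$.
A \emph{random embedding} of $J$ is obtained by choosing a uniformly random injection $\psi\colon V(J)\to\TT$ and then, independently for each edge $e=uv$, a route $R_e$ from the routing conditioned on $(A,B)=(\psi(u),\psi(v))$.

\begin{lemma}\label{lem:tail}
Let $g$ be a function on routes with values in $[0,1]$ and mean at most $\mu$.
For all $\xi>1$ and $x>0$, a random embedding satisfies
\[
\Pr\Big[\sum_{e\in E(J)}g(R_e)>4x\Big]\le 4\exp(2h\mu\xi)\,\xi^{-x}.
\]
In particular, suppose that each of at most $N$ vertex sets is met by the random route with probability at most $\mu$, and that $h\le 1/(2\mu N^{1/r})$ for a positive integer $r$.
Then, with probability at least $1/2$, each of these sets is met by at most $24r$ of the routes $R_e$.
\end{lemma}

\begin{proof}
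Split $E(J)$ into four matchings and expose the routes of one matching in turn.
Given the earlier routes, the terminals of the next one are uniform over at least $|\TT|^2/4$ pairs.
The conditional mean of $g(R_e)$ is thus at most $4\mu$, and that of $\xi^{g(R_e)}$ is at most $1+4\mu\xi$.
A matching has at most $h/2$ edges, so Markov's inequality and a union bound over the matchings give the first claim.
For the second, take $\xi=N^{1/r}$ and $x=6r$, and note that $4\exp(1)N^{-5}<1/2$.
\end{proof}

There is a constant $\eta\in(0,1]$ such that for every $h\ge2$ there is a subcubic graph $J_h$ on $h$ vertices in which at least $\eta|Y|$ edges leave each set $Y$ of at most $h/2$ vertices (see~\cite{HLW}).

\begin{lemma}\label{lem:exp}
Let $\psi\colon V(J_h)\to V(F)$, and for each edge $uv$ of $J_h$ let a path of $F$ from $\psi(u)$ to $\psi(v)$ be given, with every vertex on at most $c$ of these paths.
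If $\psi$ is injective on $X$, then $\sep(F,\psi(X))\ge\eta|X|/(4c)$.
\end{lemma}

\begin{proof}
We may assume $|X|\ge2$.
Let $S$ attain $\sep(F,\psi(X))$, and delete from $J_h$ the at most $c|S|$ edges whose paths meet $S$.
Each remaining component is a single vertex or is mapped into one component of $F-S$, so it contains at most $|X|/2$ vertices of $X$.
The components can therefore be grouped into two sides with at least $|X|/4$ vertices each.
At least $\eta|X|/4$ edges join the two sides, and all of them were deleted.
\end{proof}

\begin{lemma}\label{lem:col}
In a $d$-degenerate graph, consider a family of sets of at most three vertices each, with every vertex in at most $m$ of them.
The family splits into at most $6m(d+1)+1$ subfamilies of pairwise non-touching sets.
\end{lemma}

\begin{proof}
Orient the graph with out-degrees at most $d$.
Let a member $A$ point to every other member that contains a vertex of $A$ or an out-neighbor of one.
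Of two touching members, one points to the other, and each member points to at most $3m(d+1)$ others.
So the touching relation forms a $6m(d+1)$-degenerate graph, which we color greedily.
\end{proof}

We now turn to cuts.
A \emph{block} in a connected graph $H$ is a triple $o=(Z_o,z_o,\kappa_o)$ consisting of a vertex set, a vertex, and a \emph{cost} $\kappa_o\ge1$.
Given positive vertex lengths $\ell$, let $\dist(u,v)$ be the minimum of $\ell(V(P))$ over all $u$--$v$ paths $P$, so that $\dist(u,u)=\ell(u)$.
Put
\[
a_o(u)=\min\Big\{1,\frac{2\ell(u)}{\dist(z_o,u)}\Big\}\ \text{ for }u\in Z_o,
\qquad a_o(u)=0\ \text{ otherwise.}
\]
For $S\subseteq V(H)$, let $\delta(S)$ be the fraction of pairs $(A,B)\in\TT^2$ that $S$ \emph{separates}, meaning that $A\cup B$ is not contained in one component of $H-S$.

The coefficients $a_o$ depend on the lengths, and in the next lemma the lengths depend on the coefficients.
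This is why we use a fixed point in place of linear programming duality.

\begin{lemma}\label{lem:eq}
Let $H$ be connected, and let nonempty finite sets of terminals and of blocks be given.
There are lengths $\ell\colon V(H)\to[1/N,2]$, a probability vector $y$ on the blocks, a routing, and $\lambda\ge0$ such that:
\begin{enumerate}
\item[(i)] $\ell(u)=1/N+\sum_o y_oa_o(u)/\kappa_o$ for every vertex $u$.
\item[(ii)] The routing uses only shortest paths, and $\E[a_o(V(R))]\le\lambda\kappa_o$ for every block $o$.
\item[(iii)] If $\lambda>0$, there is a set $S$ with $\delta(S)>0$ that is a union of sets $Z_o$ and of single vertices, the latter costing $1$ each, with total cost at most $C_0\,\delta(S)\log^3N/\lambda$.
\end{enumerate}
Here $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Consider the compact convex set of triples $(\ell,y,\pi)$ with $\ell\in[1/N,2]^{V(H)}$, $y$ a probability vector and $\pi$ a routing.
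Map such a triple to the set of all $(\ell',y',\pi')$ in which $\ell'$ is the right-hand side of (i), $y'$ is supported on blocks maximizing $\E_\pi[a_o(V(R))]/\kappa_o$, and $\pi'$ uses only $\ell$-shortest paths.
These sets are nonempty and convex.
The map has a closed graph, since path lengths and the coefficients $a_o$ are continuous in $\ell$.
By Kakutani's theorem~\cite{Kak} it has a fixed point.
With $\lambda=\max_o\E[a_o(V(R))]/\kappa_o$, the fixed point satisfies (i) and (ii), and
\begin{equation}\label{eq:long}
\E[\ell(V(R))]\ge\sum_o y_o\,\E[a_o(V(R))]/\kappa_o=\lambda .
\end{equation}

\paragraph{A family of cuts.}
Let $\rho(u,v)=\dist(u,v)-(\ell(u)+\ell(v))/2$.
This is the shortest-path metric in which an edge $uv$ has length $(\ell(u)+\ell(v))/2$.
Let $u_A,u_B$ be the centers of a uniformly random pair $(A,B)\in\TT^2$.
By Bourgain's theorem~\cite{Bou,LLR}, there is a real function $f$ that is $1$-Lipschitz for $\rho$ and satisfies
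$\E[\rho(u_A,u_B)]\le\OO(\log N)\,\E|f(u_A)-f(u_B)|$.
For $\theta\in\mathbb{R}$ put
\[
S_\theta=\{u: |f(u)-\theta|\le\ell(u)/2\}.
\]
The intervals $[f(u)-\ell(u)/2,f(u)+\ell(u)/2]$ of adjacent vertices intersect.
Hence $S_\theta$ separates $(A,B)$ whenever $\theta$ lies between $f(u_A)$ and $f(u_B)$.
It also does so whenever it meets $A\cup B$, which happens on an interval of length $m_{AB}=\max_{u\in A\cup B}\ell(u)$.
A route along a shortest path has $\ell(V(R))\le\rho(u_A,u_B)+5m_{AB}$.
So~\eqref{eq:long} gives
\begin{equation}\label{eq:int}
\lambda\le\OO(\log N)\int\delta(S_\theta)\,d\theta .
\end{equation}

\paragraph{Covering the cuts.}
For a given $\theta$, assign to the set $Z_o$ the weight
\[
x_o(\theta)=\frac{2y_o}{\kappa_o\max\{1/N,|\theta-f(z_o)|\}}
\]
if $|\theta-f(z_o)|\le2N$, and weight $0$ otherwise.
Assign to each single vertex $u\in S_\theta$ the weight $1/(N\ell(u))$.
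For $u\in S_\theta$ we have
\[
|\theta-f(z_o)|\le\ell(u)/2+\rho(z_o,u)\le\dist(z_o,u)
\quad\text{and}\quad 1/N\le\dist(z_o,u)\le2N .
\]
Thus $y_oa_o(u)/(\kappa_o\ell(u))\le x_o(\theta)$, and dividing (i) by $\ell(u)$ shows that the weights form a fractional cover of $S_\theta$.

Integrated over $\theta$, the cost of this cover is at most $\sum_o4y_o(1+\ln(2N^2))+1=\OO(\log N)$.
By~\eqref{eq:int}, some $\theta$ with $\delta(S_\theta)>0$ has a fractional cover of cost $\OO(\log^2N)\,\delta(S_\theta)/\lambda$.
The greedy algorithm for set cover finds an integral cover that is more expensive by a factor of at most $1+\ln N$~\cite{Chv}.
Its union $S$ contains $S_\theta$, so $\delta(S)\ge\delta(S_\theta)$.
\end{proof}

We apply the lemma through the following \emph{cutting procedure}, in a graph that need not be connected.
Start with $S=\emptyset$.
As long as some component left by deleting $S$ contains more than half of the terminals, apply Lemma~\ref{lem:eq} to this component and the terminals inside it, and add the set from (iii) to $S$.
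Our blocks will always guarantee $\lambda>0$.
A step with value $\delta$ separates more than $\delta|\TT|^2/4$ new pairs, so these values sum to at most $4$.
Hence
\begin{equation}\label{eq:cost}
\text{the final set $S$ has cost at most } 4C_0\log^3N/\lambda_{\min},
\end{equation}
where $\lambda_{\min}$ is the smallest $\lambda$ encountered.
If the blocks are the triples $(\{u\},u,1)$, then $\lambda$ bounds the congestion and the cost bounds $|S|$.
This gives a weak form of a known flow-cut theorem (cf.~\cite{FHL}).

\begin{corollary}\label{cor:flow}
If $\sep(F,T)\ge1$, then some nonempty subset of $T$ has a routing in $F$ of congestion at most $4C_0\log^3N/\sep(F,T)$.
\end{corollary}

\section{Graphs of small fork-width}\label{sec:alg}

In this section we prove the algorithmic half of the classification.

\begin{theorem}\label{thm:alg}
There is a constant $C$ such that, given an instance of \FD{} and an integer $w\ge1$, a randomized algorithm solves the instance
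\begin{enumerate}
\item[(a)] in time $2^{\OO(wn^{1/r})}(Q+2)^{\OO(k)}$, for any fixed positive integers $k$ and $r$, provided that $\fw_{Ckr^2}(G)\le w$;
\item[(b)] in time $2^{\OO(wk^2\log^{20}n)}(Q+2)^{\OO(k)}$, with $k$ part of the input, provided that $\fw_K(G)\le w$ for $K=\lceil Ck\log^8n\rceil$.
\end{enumerate}
\end{theorem}

We begin with some notation.
If $k>n$, the optimum is $0$, so let $k\le n$.
Let $\Gamma$ be the graph on $V\times[k]$ in which $(u,i)$ and $(v,j)$ are adjacent if $u=v$ and $i\ne j$, or if $uv\in E$ and $i=j$.
Its independent sets correspond to the partial $k$-colorings of $G$.
We call the sets $V\times\{j\}$ \emph{layers}, and a fork inside one layer a \emph{layer fork}.
Put
\[
N=kn,\quad L=\lceil2\log N\rceil+2,\quad \Lambda=\lceil40(8L+4)\log N\rceil,\quad t=\Lambda+1,\quad d=260\,t\Lambda L^3,
\]
so that $d=\OO(\log^7N)$.
Let $\tau\ge1$ be the least integer such that $\sep(H,T)\le\tau$ whenever $H$ is a $d$-degenerate induced subgraph of $\Gamma$ and $T$ is the set of centers of a packing of layer forks of $H$.

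A \emph{$b$-cut} of a graph is a pair $(X,S)$ in which $X$ is independent and
\[
S=N[X]\cup Y\cup N_t(W_1)\cup\dots\cup N_t(W_m),\qquad |X|+|Y|+\sum_i|W_i|\le b,
\]
for some vertex set $Y$ and nonempty vertex sets $W_i$.
The set $S$ may be large, but there are only $N^{\OO(b)}$ such pairs.
We first show that every solution is split by a $b$-cut with $b$ close to $\tau$, and then bound $\tau$ in terms of fork-width.

\begin{lemma}\label{lem:sep}
Let $U\subseteq V(\Gamma)$ contain a layer fork, and let $I\subseteq U$ be independent.
Then $\Gamma[U]$ has a $b$-cut $(X,S)$ with $b=\OO(\tau\log^{14}N)$ such that $I\cap S=X$ and every component of $\Gamma[U]-S$ contains at most half of the layer forks of $\Gamma[U]$.
\end{lemma}

\begin{proof}
Run the cutting procedure on $\Gamma[U]$ with the layer forks as terminals.
In the current component $H'$ use the following blocks, with neighborhoods taken in $H'$:
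\begin{itemize}
\item $(N[v],v,1)$ for each vertex $v\in I$;
\item $(\{u\},u,1)$ for each vertex $u\notin I$;
\item $(N_t(W),z,|W|)$ for each vertex $z$ and each nonempty set $W$ with $N_t(W)\cap I=\emptyset$.
\end{itemize}
We will show that $1/\lambda=\OO(\tau\log^{11}N)$ in every step.

This implies the lemma.
Indeed, by~\eqref{eq:cost} the resulting set $S_0$ then has cost $b=\OO(\tau\log^{14}N)$.
Each vertex $v$ of $X=I\cap S_0$ was paid for individually, as a single vertex or through $N[v]$.
Let $Y$ consist of the single vertices used outside $I$, and let the $W_i$ come from the blocks of the third kind that were used.
Taking $N_t(W_i)$ in $\Gamma[U]$ instead of $H'$ adds only vertices that were already deleted.
So the corresponding $b$-cut has $S=S_0\cup N[X]$, and $I\cap S=X$.

\paragraph{The neighborhoods of $I$.}
Fix a step, and take $\ell,y,\lambda$ and the routing from Lemma~\ref{lem:eq}.
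Let $o=(N[v],v,1)$ with $v\in I$.
We claim that $a_o=1$ on all of $N[v]$.
No other block contains $v$, and $a_o(v)=1$, so $\ell(v)=1/N+y_o$.
Suppose that a neighbor $u$ has $\ell(u)=\beta\ell(v)$ with $\beta<1$.
Then $a_o(u)=2\beta/(1+\beta)\ge\beta$, and hence $\ell(u)\ge1/N+\beta y_o>\beta\ell(v)$, a contradiction.
So $\ell(u)\ge\ell(v)$, which gives $a_o(u)=1$.

In particular, every vertex has coefficient $1$ in some block of cost $1$.
The congestion is therefore at most $\lambda$, and $\lambda>0$.

\paragraph{Sampling routes.}
Let $P$ be a shortest path, $z$ a vertex and $\sigma>0$.
The vertices $u$ of $P$ with $\dist(z,u)\le2\sigma$ lie on a subpath of length at most $4\sigma$.
So those with $\sigma<\dist(z,u)\le2\sigma$ contribute at most $8$ to $\sum_{u\in V(P)}2\ell(u)/\dist(z,u)$.
All distances lie in $[1/N,2N]$, which is covered by $L$ such ranges.
Hence $a_o(V(R))\le8L+4$ for every block $o$ and every route $R$ in use.

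Put $h=\lfloor1/(2\lambda)\rfloor$.
If $h<2$ we are done, so take a random embedding of $J_h$.
For a block $o$ of cost $\kappa$, apply Lemma~\ref{lem:tail} with $g(R)=a_o(V(R))/(8L+4)$, $\mu=\lambda\kappa$, $\xi=2$ and $x=10\kappa\log N$.
The probability that $\sum_e a_o(V(R_e))>\Lambda\kappa$ is at most $4\exp(2\kappa)N^{-10\kappa}\le4N^{-7\kappa}$.
There are at most $N^{3\kappa}$ blocks of cost $\kappa$, so some embedding avoids all these events.

Let $H$ be the subgraph induced by the vertices of its routes.
Then every vertex is on at most $\Lambda$ routes, and
\begin{equation}\label{eq:load}
a_o(V(H))\le\Lambda\kappa_o\quad\text{for every block }o.
\end{equation}
Each vertex of $I\cap V(H')$ thus has fewer than $t$ neighbors in $H$.
Consequently, $(N_t(W),z,|W|)$ is a block for \emph{every} nonempty $W\subseteq V(H)$ and every $z$.

\paragraph{The graph $H$ is $d$-degenerate.}
Suppose not, and put $D=d/(4L)=65\,t\Lambda L^2$.
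Some subgraph of $H$ has more than $2LD$ edges per vertex.
Orient each of its edges towards an end of larger length, breaking ties arbitrarily.
The lengths lie in at most $L$ ranges $[\sigma,2\sigma)$.
Keeping only the arcs whose heads lie in a suitable one of these ranges, we retain at least $2D$ arcs per vertex.

Pass to a vertex-minimal nonempty subgraph with at least $2D$ of these arcs per vertex.
In it, every vertex set $B$ is incident with at least $2D|B|$ arcs, and all lengths are below $2\sigma$.
Fix one of its vertices $z$, and let $B_j$ be the set of its vertices within $j$ edges of $z$, ignoring directions.
There is $j\le\log N$ with $|B_{j+1}|\le2|B_j|$.
Then $M=B_{j+1}$ spans at least $D|M|$ arcs, and we consider only these from now on.
Each $u\in M$ has $\dist(z,u)\le2L\sigma$, so every head $u$ satisfies $2\ell(u)/\dist(z,u)\ge1/L$.

Vertices of in-degree at least $D/2$ receive at least $D|M|/2$ arcs.
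Hence for some $\Delta\ge D/2$, at least $D|M|/(4L\Delta)$ vertices have in-degree in $[\Delta,2\Delta)$.
Put each vertex of $M$ into $W$ independently with probability $8t/\Delta\le1$.
By Chebyshev's inequality, each of these vertices lies in $N_t(W)$ with probability at least $1/2$.
For $o=(N_t(W),z,|W|)$, with $a_o=0$ if $W=\emptyset$, we obtain
\[
\E[a_o(V(H))]\ge\frac{D|M|}{8L^2\Delta}>\frac{8t\Lambda|M|}{\Delta}=\Lambda\,\E|W| .
\]
This contradicts~\eqref{eq:load}.

\paragraph{Conclusion of the step.}
Every vertex lies in at most $2\Lambda$ of the $h$ embedded terminals.
By Lemma~\ref{lem:col}, $\Omega(h/(d\Lambda))$ of them form a fork packing.
By Lemma~\ref{lem:exp}, its set of centers $T$ has $\sep(H,T)=\Omega(h/(d\Lambda^2))$.
Since $\sep(H,T)\le\tau$, we get $1/\lambda<2(h+1)=\OO(\tau\log^{11}N)$.
\end{proof}

The degeneracy $d$ grows with $n$.
For a fixed number of agents we have to reduce it to a constant, which is the main point of the next lemma.

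\begin{lemma}\label{lem:wire}
\begin{enumerate}
\item[(a)] For fixed $k$ and $r$, we have $\tau=\OO(N^{1/r}(\fw_K(G)+1))$ for some $K=\OO(kr^2)$.
\item[(b)] For all $k\le n$, we have $\tau=\OO(k^2\log^4N\,(\fw_K(G)+1))$ for some $K=\OO(k\log^8N)$.
\end{enumerate}
The constants in both bounds on $K$ are absolute.
\end{lemma}

\begin{proof}
We may assume that $\tau=\sep(H,T)$ for a pair $(H,T)$ as in the definition of $\tau$.
By Corollary~\ref{cor:flow}, some $T_0\subseteq T$ has a routing in $H$ of congestion at most $\lambda=4C_0\log^3N/\tau$.
Its routes are just paths.

\paragraph{From embeddings to wirings.}
Suppose that $J_h$ is embedded with distinct terminals from $T_0$, that every vertex is on at most $c$ paths, and that the vertices of the paths induce a $d'$-degenerate graph.
We claim that
\begin{equation}\label{eq:fw}
\fw_K(G)\ge\frac{\eta h}{4ck^2}\qquad\text{for }K=k(12c(d'+1)+1).
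\end{equation}
By Lemma~\ref{lem:col}, the edges of the paths split into $K/k$ induced matchings of $\Gamma$.
The edges of one such matching within one layer project to an induced matching of $G$.
Together these projections form a $K$-wiring $F$.
Each path projects to a walk in $F$, which we shorten to a path, and every vertex of $G$ is on at most $ck$ of the new paths.
Some layer contains at least $h/k$ of the terminals, and their forks project to a fork packing of $G$.
Now Lemma~\ref{lem:exp} gives~\eqref{eq:fw}.

\paragraph{Proof of (b).}
Let $h=\lfloor1/(4\lambda)\rfloor$.
If $h\ge2$, Lemma~\ref{lem:tail} gives an embedding with $c=24\lceil\log N\rceil$, and we use~\eqref{eq:fw} with $d'=d$.
In any case $\tau=\OO((h+1)\log^3N)$, and (b) follows.

\paragraph{Proof of (a): levels.}
Let $\Delta=N^{1/(4r)}$.
We may assume that $N$ is large in terms of $r$.
Put $V_0=V(H)$.
To obtain $V_{i+1}$, start with the vertices of degree more than $\Delta$ in $H[V_i]$.
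Then repeatedly add a vertex of $V_i$ with more than $2d$ neighbors in the current set, as long as one exists.

The initial set has $s\le2d|V_i|/\Delta$ vertices.
After $j$ additions the set spans at least $2dj$ and at most $d(s+j)$ edges, so $j\le s$.
Thus $|V_{i+1}|\le4d|V_i|/\Delta\le N^{-1/(8r)}|V_i|$, and $V_{8r+1}=\emptyset$.
The vertices of $V_i\setminus V_{i+1}$ have \emph{level} $i$.
Every vertex has at most $\Delta$ neighbors of the same or higher level, and at most $2d$ of strictly higher level.

Let $\Up(u)$ be the set of vertices reachable from $u$ along paths of strictly increasing level, including $u$.
Then $|\Up(u)|\le\nu$, where $\nu=(2d+1)^{8r}$ is polylogarithmic in $N$.

\paragraph{Proof of (a): rerouting.}
For a routing of $T_0$ in $H$, let $\pi(v)$ be the probability that its path contains $v$.
With $m=\lceil\log N\rceil+1$, choose a routing that minimizes
\[
\Phi=\sum_u\big(\lambda+\pi(\Up(u))\big)^m .
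\]
The original routing has $\Phi\le N((\nu+1)\lambda)^m$, so the new one has $\pi(v)\le2(\nu+1)\lambda$ for all $v$.
Define positive lengths
\[
\ell(v)=\sum_{u:\,v\in\Up(u)}\big(\lambda+\pi(\Up(u))\big)^{m-1}=\frac1m\,\frac{\partial\Phi}{\partial\pi(v)} .
\]
The new routing uses only $\ell$-shortest paths, since otherwise moving a little probability to a shorter path would decrease $\Phi$.

If $v'$ is a neighbor of $v$ of higher level, then every set $\Up(u)$ containing $v$ also contains $v'$, while $\Up(v')$ does not contain $v$.
Hence $\ell(v')>\ell(v)$.
It follows that
\[
\Out(u)=\{v\in N_H[u]:\ell(v)\ge\ell(u)\}
\]
contains no vertex of lower level than $u$, so $|\Out(u)|\le\Delta+1$.
The random path therefore meets $\Out(u)$ with probability at most $2(\Delta+1)(\nu+1)\lambda\le\Delta^2\lambda$.

A shortest path contains at most three vertices of $\Out(u)$.
Otherwise the part strictly between the first and the last of them has length at least $2\ell(u)$, and it can be replaced by $u$ or omitted.

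Let $h=\lfloor1/(2\Delta^3\lambda)\rfloor$.
If $h\ge2$, then Lemma~\ref{lem:tail}, with $4r$ in place of $r$, gives an embedding of $J_h$ in which each set $\Out(u)$ meets at most $c=96r$ paths.
In any subgraph on the vertices of these paths, a vertex $u$ of least length has all its neighbors in $\Out(u)$, and so has degree at most $3c$.
Hence~\eqref{eq:fw} applies with $d'=3c$ and $K=\OO(kr^2)$.
In any case $\tau=\OO((h+1)\Delta^3\log^3N)$, and (a) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Lemma~\ref{lem:wire}, used with $2r$ in case (a), turns $w$ into an upper bound on $\tau$.
Let $b$ be the resulting bound in Lemma~\ref{lem:sep}.
Starting from $U=V(\Gamma)$, we recursively compute the set $\Pi(U)$ of profit profiles of independent subsets of $U$, and store one independent set for each profile.

\paragraph{Sets without layer forks.}
In this case the part of $U$ in each layer induces a disjoint union of cliques.
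Form a bipartite graph with the items on one side and these cliques on the other, where $(v,j)\in U$ gives an edge between $v$ and the clique containing $(v,j)$.
The independent subsets of $U$ are exactly the matchings of this graph.
Give the edge $(v,j)$ the weight $p_j(v)(Q+1)^{j-1}$, so that the weight of a matching encodes its profile.
To pass to perfect matchings, add a second copy of the graph and join each vertex to its copy, giving all new edges weight $0$.

A perfect matching of prescribed weight, if one exists, can be found by a randomized algorithm in time polynomial in the size of the graph and the largest weight~\cite{MVV,CGM}.
Trying all weights below $(Q+1)^k$ gives $\Pi(U)$.

\paragraph{Sets with layer forks.}
We enumerate all $b$-cuts $(X,S)$ of $\Gamma[U]$ for which each of the components $U_1,\dots,U_m$ of $\Gamma[U]-S$ contains at most half of the layer forks.
Writing $\mathbf{p}(X)$ for the profile of $X$, we have
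\[
\Pi(U)=\bigcup_{(X,S)}\big(\{\mathbf{p}(X)\}+\Pi(U_1)+\dots+\Pi(U_m)\big).
\]
Every profile on the right belongs to an independent set, because $N[X]\subseteq S$.
The other inclusion is Lemma~\ref{lem:sep}.

\paragraph{Time complexity analysis.}
There are at most $N^3$ layer forks, so the recursion has depth $\OO(\log N)$.
Each call makes $N^{\OO(b)}$ further calls.
Each sum of two sets of profiles, and each call without layer forks, takes time $N^{\OO(1)}(Q+2)^{\OO(k)}$.
The total is $2^{\OO(b\log^2N)}(Q+2)^{\OO(k)}$, which gives both bounds.

A failure of the matching algorithm can only omit a profile.
A fixed optimal solution depends on at most $N$ matching computations, so $\OO(\log N)$ repetitions of each suffice.
\end{proof}

\section{Graphs of large fork-width}\label{sec:hard}

An \emph{$m$-fold expansion} of $G$ is a graph with $m$ copies of each vertex of $G$, in which copies of distinct vertices are adjacent exactly when the originals are.
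Adjacency among the copies of one vertex is arbitrary.
A class closed under duplication contains an $m$-fold expansion of each of its graphs, for every $m$, as we may add the twins one at a time.

We show that an expansion of any graph can encode instances of \textsc{Independent Set} almost as large as the fork-width of that graph, using only the profits.

\begin{theorem}\label{thm:red}
Let $G$ have $n$ vertices, let $k\le n$ and $r$ be positive integers, and let $G'$ be any $110r$-fold expansion of $G$.
Let $h$ be a positive integer with
\[
h\le\frac{\fw_k(G)}{8C_0\,n^{1/r}\log^3n}.
\]
There is a Boolean circuit of size $(nr)^{\OO(1)}$ that transforms instances of \textsc{Independent Set} on subcubic graphs with $h$ vertices into equivalent instances of the decision version of \textsc{Fair $80kr$-Division Under Conflicts} with conflict graph $G'$ and $Q\le(nr)^{\OO(1)}$.
\end{theorem}

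\begin{proof}
Let $(F,T)$ attain $\fw_k(G)$, and take the routing from Corollary~\ref{cor:flow} with $N=n$.
Let $J$ be a subcubic graph on $[h]$, and let $q\le h$ be the required size of an independent set.
By Lemma~\ref{lem:tail}, a random embedding of $J$ puts every vertex on at most $24r$ paths with probability at least $1/2$.
Suppose for now that we have such an embedding.
For $v\in V(J)$, let $a_vb_vc_v$ be the fork of the packing whose center $b_v$ is the terminal of $v$.

\paragraph{Construction of the instance.}
All profits not mentioned are $0$.
For every $v$, agent $1$ has profits $1,1,1$ for copies $a^1_v,b^1_v,c^1_v$ of the vertices of its fork.
Agent $2$ has profits $1,2,1$ for further copies $a^2_v,b^2_v,c^2_v$.
Their targets are $h+q$ and $2h$, respectively.
We call $a^1_v$, $a^2_v$ and $c^2_v$ the \emph{ports} of $v$.

Let $x_0$ and $x_m$ be copies of the ends of a walk $w_0\dots w_m$ in $G$.
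A \emph{wire} between them consists of these two items and unused copies $x_1,\dots,x_{m-1}$ of the inner vertices of the walk.
Its \emph{links} are the $m$ pairs $\{x_{i-1},x_i\}$.
We create the following wires:
\begin{itemize}
\item for each $v$, a wire between $c^1_v$ and $b^2_v$ along the edge $c_vb_v$;
\item for each edge $uv$ of $J$, a wire between a port of $u$ and a port of $v$, along a fork edge, the embedded path from $b_u$ to $b_v$, and another fork edge.
\end{itemize}
Since $J$ is subcubic, we can use each port at most once.

Every edge of $G$ carries at most $24r+2$ links, and we number the links on each edge.
The edges in use can be partitioned into $k+2$ induced matchings, namely $k$ for $F$ and two for the fork edges.
Create one \emph{link agent} for each pair of a matching and a number.
It owns the links with that number on the edges of that matching, has profit $1$ for both items of each of them, and its target is the number of its links.
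Agents without links are dropped.

No agent values two copies of one vertex.
So the items valued by a link agent induce a matching in $G'$ whose edges are its links, and those valued by agent $1$ or $2$ induce $h$ non-touching forks.

We have used at most $(k+2)(24r+2)+2\le80kr$ agents and at most $26r$ copies of each vertex.
At least $84rn\ge80kr$ items remain.
We add agents until there are exactly $80kr$, each with target $1$ and a private item of profit $1$.
Finally, we equalize the targets as in Section~\ref{sec:def}.

\paragraph{Correctness.}
Let $X$ be an independent set of $J$ of size $q$.
Agents $1$ and $2$ take the two ends of their fork for $v\in X$, and its center for $v\notin X$.
Then every wire has an end that is still free.
For each link, its owner takes the item nearer to that end.
All targets are met.

Conversely, suppose that all targets are met, and discard items of zero profit from each bundle.
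Every link agent takes one item from each of its links.
Consecutive links have different owners, so the $m$ links of a wire use $m$ of its $m+1$ items.
Hence at most one end of each wire goes to agent $1$ or~$2$.

Agent $2$ must gain $2$ on each fork, so it takes the center or both ends.
Agent $1$ takes both ends for all $v$ in some set $X$ with $|X|\ge q$.
For $v\in X$, the wire from $c_v^1$ keeps $b^2_v$ from agent $2$, so all three ports of $v$ go to agents $1$ and $2$.
The remaining wires now show that $X$ is independent in $J$.

\paragraph{Removing the randomness.}
Sample an injection $\psi$ of $[h]$ together with a path for \emph{every} pair of elements of $[h]$.
This table does not depend on $J$, and for each $J$ it contains a suitable embedding with probability at least $1/2$.
There are at most $2^{h^2}$ graphs $J$, so some list of $h^2+1$ tables contains a suitable one for every $J$.
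We build this list, the matchings and the forks into the circuit.
Selecting a table and constructing the instance then takes polynomial time.
\end{proof}

We can now combine the two halves.
Recall that $\alpha(\GG)$ is the infimum of all $\alpha>0$ such that $\fw_k(G)=\OO(n^\alpha)$ on $\GG$ for every fixed $k$.

\begin{theorem}\label{thm:class}
Let $\GG$ be a graph class closed under duplication, and assume the non-uniform ETH.
\begin{enumerate}
\item[(a)] The number $\alpha(\GG)$ is the infimum of all $\alpha>0$ such that, for every fixed $k$, \FD{} on $\GG$ has a randomized algorithm with running time $2^{\OO(n^\alpha)}(Q+2)^{\OO(1)}$.
The hidden constants may depend on $k$.
\item[(b)] With $k$ part of the input, the problem on $\GG$ has a randomized algorithm with running time $(Q+2)^{(k+\log n)^{\OO(1)}}$ if and only if $\fw_k(G)\le(k+\log n)^{\OO(1)}$ for all $k$ and all $G\in\GG$.
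\end{enumerate}
\end{theorem}

\begin{proof}
If $\alpha>\alpha(\GG)$, choose a rational $\alpha'>\alpha(\GG)$ and an integer $r$ with $\alpha'+1/r\le\alpha$.
Theorem~\ref{thm:alg}(a) with $w=\OO(n^{\alpha'})$ gives the algorithms in (a).
The algorithm in (b) is given by Theorem~\ref{thm:alg}(b).

For the converses, recall that a randomized algorithm can be turned into Boolean circuits with polynomial overhead~\cite{Adl}.
Let $G\in\GG$ and $k\le n$.
Choose a $110r$-fold expansion of $G$ in $\GG$, and let $h=\lfloor\fw_k(G)/(8C_0n^{1/r}\log^3n)\rfloor$.
If $h\ge1$, composing the circuit of Theorem~\ref{thm:red} with an algorithm for $\GG$ gives a circuit for \textsc{Independent Set} on $h$ vertices.
By the hypothesis, either $h$ is bounded by a constant or this circuit has size at least $2^{\gamma h}$.

In (a), suppose that the algorithms exist for some $\alpha>0$, and fix $k$ and $r$.
The expansion has $\OO(n)$ vertices and the number of agents is fixed, so the circuit has size $2^{\OO(n^\alpha)}$.
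Thus $h=\OO(n^\alpha)$ and $\fw_k(G)=\OO(n^{\alpha+2/r})$.
As $k$ and $r$ are arbitrary, $\alpha(\GG)\le\alpha$.

In (b), take $r=\lceil\log n\rceil$, so that $n^{1/r}\le2$.
The circuit has size $2^{(k+\log n)^{\OO(1)}}$, and hence $\fw_k(G)\le(k+\log n)^{\OO(1)}$.
For $k>n$ this bound holds because $\fw_k(G)\le n$.
\end{proof}

In particular, under the assumptions of the theorem, pseudo-polynomial algorithms for all fixed $k$ can exist only if $\fw_k(G)\le n^{o(1)}$ on $\GG$ for every $k$.

\section{Chordal bipartite graphs}\label{sec:cb}

A bipartite graph is \emph{chordal bipartite} if all its induced cycles have length $4$.
The complexity of the problem on this class was left open in~\cite{second}.
Huang, Johnson and Paulusma~\cite{HJP} proved that the related \textsc{List $4$-Coloring} problem is \NP-complete on it.
The principle of Section~\ref{sec:hard}, that each agent sees only a sparse part of a dense graph, gives hardness already for two agents.

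\begin{theorem}
For every $k\ge2$, the decision version of \FD{} is strongly \NP-complete on chordal bipartite graphs.
\end{theorem}

\begin{proof}
Membership in \NP{} is clear.
It suffices to treat $k=2$, since further agents can be given private isolated items.
We reduce from \textsc{Clique}.
Let $J$ be a graph with $m$ edges and no isolated vertices, and let $2\le q<|V(J)|$ be the required clique size.

Start with the complete bipartite graph with sides $\{a_e:e\in E(J)\}$ and $\{c_v:v\in V(J)\}$.
For each edge $e$ and each end $v$ of $e$, add a path $a_e\,b_{ev}\,x_{ev}\,c_v$ with two new inner vertices.
The result is bipartite.
An induced cycle through $b_{ev}$ or $x_{ev}$ contains this whole path, whose ends are adjacent, so it has length $4$.
All other cycles lie in the complete bipartite graph.
Hence the graph is chordal bipartite.

Agent $1$ has profit $1$ for every $a_e$, $b_{ev}$ and $x_{ev}$, and target $2m+\binom q2$.
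Agent $2$ has profit $1$ for every $x_{ev}$, profit $\deg_J(v)-1$ for $c_v$, and target $2m-q$.
All other profits are $0$.

The items valued by agent $1$ induce one path $x_{eu}b_{eu}a_eb_{ev}x_{ev}$ for each edge $e=uv$.
On this path the agent gains $3$ by taking $x_{eu},a_e,x_{ev}$, and at most $2$ otherwise.
Agent $2$ gains at most $\deg_J(v)$ on the star formed by $c_v$ and the items $x_{ev}$, with equality only if it takes all the $x_{ev}$.

Given a clique of size $q$, agent $1$ takes $x_{eu},a_e,x_{ev}$ for its edges and $b_{eu},b_{ev}$ for all other edges.
Agent $2$ takes $c_v$ for its vertices and all $x_{ev}$ for all other vertices.
Both targets are met.
Conversely, if both targets are met, agent $1$ gains $3$ on at least $\binom q2$ edges.
Agent $2$ loses at least $1$ at each end of these edges, so they have at most $q$ ends in total and form a clique of size $q$.
\end{proof}

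\section{Conclusions}

We have shown that, under the non-uniform ETH, fork-width governs the complexity of \FD{} on every graph class closed under duplication.
Within the precision of Theorem~\ref{thm:class}, dynamic programming over profit profiles combined with exact matching cannot be beaten on any such class.
We also settled the case of chordal bipartite graphs.

Three questions remain.
First, Theorem~\ref{thm:alg} holds for all graphs, but our lower bound uses copies of items to let wires cross and share vertices.
We do not know the right criterion for hereditary classes that are not closed under duplication.
Second, it would be interesting to have a classification for each number of agents separately, beginning with $k=2$.
Finally, does the problem admit a randomized pseudo-polynomial algorithm for every fixed $k$ on each class on which every $\fw_k$ is bounded?

\end{document}
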